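\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\pr}{\mathrm{pr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{A short proof of the risk bound for\\ nonparametric principal subspace regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate response that varies smoothly with a covariate can be estimated by projecting the data on their leading singular vectors and smoothing each projection. Koudstaal, Yu, Kong and Yao showed that this procedure has risk of order $q(n^{-r}+p/n)$, where $n$ is the sample size, $p$ the number of responses, $q$ the rank of the signal and $n^{-r}$ the rate of the smoother. Their proof relies on a perturbation theorem for singular subspaces and on concentration inequalities for random matrices. We give a short proof that uses neither. It rests on one scalar inequality for each principal angle and on the moments of the chi distribution. All constants are explicit, and the constant in the risk bound can be taken independent of the rank.
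\end{abstract}

\noindent{\bf Keywords:} Decoupling, linear smoother, principal angle, singular value decomposition.

\section{Introduction}

When many responses are recorded along a common covariate such as time, their means often move within a subspace of low dimension. To exploit this structure, \citet{KYKY} proposed nonparametric principal subspace regression, which first estimates the subspace and then smooths the data along each estimated direction. Their main result has two parts. The first bounds the risk whenever the $\sin\Theta$ error of the estimated subspace has fourth moment $O\{(p/n)^2\}$. The second shows that the singular value decomposition achieves this accuracy. A revised version of that paper appeared as \citet{ZKYKY}; our numbering and comparisons refer to the 2019 text.

The estimator is simple, but its analysis draws on a good deal of theory. The original argument reopens the proof of Theorem 3 of \citet{CZ}, with its perturbation bound and concentration estimates, to pass from second to fourth moments. It also needs a tail bound for the norm of a Gaussian matrix and six auxiliary lemmas. The shortest alternative known to us applies the Davis--Kahan theorem \citep{DK,YWS} to the Gram matrix of the data, and then quotes a deviation bound for sample covariance matrices \citep{Ver}; see \citet{ZCW} for an analysis of this type. The difficulty then lies in the quoted bound, which calls for a covering of the sphere and Bernstein's inequality, and whose tail must still be integrated. The covering can be exchanged for a Gaussian comparison theorem \citep{vH}, or for a variational argument combined with a moment inequality for independent sums \citep{Bah}.

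In this note we prove both parts directly, and make three contributions. First, we bound each principal angle by evaluating one bilinear form in two ways. The resulting inequality holds for every realization of the noise, so no spectral gap has to be established for the data matrix. Second, we bound the noise matrices in that inequality by applying them, after decoupling, to a single Gaussian vector. The length of the image is exactly a product of independent chi variables, and its moments can be read off. Apart from elementary linear algebra and probability, the two main proofs use only Hoeffding's inequality for bounded scalar variables. Third, the same calculation gives a risk bound that is linear in $q$ for all $n$, $p$ and $q$, whereas the original proof absorbs powers of $q$ into its constants.

Several of the ideas are borrowed. The comparison with an oracle estimator and the entrywise use of Hoeffding's inequality are from \citet{KYKY}. The angle inequality is a one-vector form of the argument of \citet{DK}, with the Gram matrix split into signal, cross and noise terms as in \citet{ZCW}. The decoupling step is classical; see \citet[Lemma 5.2]{vH}. Estimating a norm from a random test vector goes back at least to \citet{Dix}. Moment forms of that idea appear in \citet{Bar} and in \citet{Bah}, who applies it to sample covariance matrices. The saving here comes from decoupling before testing, which leaves no sum of independent variables to be estimated.

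Section \ref{sec:model} describes the model and states the results. The two main theorems are proved in Section \ref{sec:proofs} from two lemmas, which are stated in Section \ref{sec:lemmas} and proved in Section \ref{sec:lemproofs}. Section \ref{sec:rank} treats growing rank and is not needed for the main theorems.

\section{Methodology and Theoretical Guarantees}\label{sec:model}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix $A$, put $[A]_m=(E\|A\|^m)^{1/m}$. If $U$ and $\hat U$ are $p\times q$ matrices with orthonormal columns, their principal angles $\theta_1,\dots,\theta_q\in[0,\pi/2]$ are the angles whose cosines are the singular values of $U^\T\hat U$, and $\|\sin\Theta(\hat U,U)\|=\max_k\sin\theta_k$. A vector or matrix is called standard Gaussian if its entries are independent $\mathcal N(0,1)$ variables.

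\subsection{Nonparametric principal subspace regression}

The observations are
\[
y_i=F(x_i)+z_i\in\mathbb R^p\quad(i=1,\dots,n),\qquad F(x)=\sum_{k=1}^q f_k(x)u_k,
\]
where $q\le p$ and $U=(u_1\ldots u_q)$ has orthonormal columns. The design points $x_i$ are uniform on $[0,1]^d$, the errors $z_i$ are $\mathcal N(0,\sigma^2I_p)$, and all of these variables are independent. The functions $f_k$ are orthogonal in $L^2[0,1]^d$, with
\[
\max_k\|f_k\|_\infty\le B,\qquad \lambda=\min_k\|f_k\|_{L^2}^2>0 .
\]
Positivity of $\lambda$ makes the span of $U$ identifiable and is also used in the original proof. Let $Y$, $\tilde F$ and $Z$ be the $p\times n$ matrices with columns $y_i$, $F(x_i)$ and $z_i$, so that $Y=\tilde F+Z$. The estimator is built in two steps.

\medskip
\noindent\textit{Step 1.} Compute an estimate $\hat U=(\hat u_1\ldots\hat u_q)$ of $U$ with orthonormal columns.

\noindent\textit{Step 2.} Apply one linear smoother $L\in\mathbb R^{n\times n}$ in every direction, so that $\hat f_k$ has values $LY^\T\hat u_k$ at the design points. Set $\hat F=\sum_k\hat f_k\hat u_k$.
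\medskip

The use of a common $L$, which may depend on the design, is what \citet{KYKY} call direction invariance. As they do, we assume that $L$ is bounded and attains the rate $r$ along the true directions:
\begin{equation}\label{eq:L}
\|L\|\le C_L,\qquad \max_k\ n^{-1}E\|LY^\T u_k-\tilde F^\T u_k\|^2\le C_0n^{-r}.
\end{equation}
The loss is $R_n(\hat F)=n^{-1}\sum_i\|\hat F(x_i)-F(x_i)\|^2$.

\subsection{Theoretical guarantees}

The next two theorems contain Theorems 2.1 and 2.2 of \citet{KYKY}. The first allows any estimate in Step 1.

\begin{thm}\label{thm:risk}
Under \eqref{eq:L}, every estimate $\hat U$ satisfies
\begin{equation}\label{eq:risk}
E\{R_n(\hat F)\}\le 2C_0qn^{-r}+4C_L^2\,q\,\{B^2+8\sigma^2(1+p/n)\}\,
\bigl\{E\|\sin\Theta(\hat U,U)\|^4\bigr\}^{1/2}.
\end{equation}
In particular, if $E\|\sin\Theta(\hat U,U)\|^4\le C(p/n)^2$, then
\[
E\{R_n(\hat F)\}\lesssim qn^{-r}\max\{1,pn^{-(1-r)}\},
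\]
with an implied constant depending only on $C$, $C_0$, $C_L$, $B$ and $\sigma$. The right side is $O(qn^{-r})$ when $p=O(n^{1-r})$.
\end{thm}

\begin{remark}
The original statement also assumes $p=O(n)$, which is not needed here.
\end{remark}

The second theorem concerns the top $q$ left singular vectors of $Y$. By these we mean orthonormal eigenvectors of $YY^\T$ for its $q$ largest eigenvalues, with ties broken in any measurable way.

\begin{thm}\label{thm:svd}
Let $\hat U$ consist of the top $q$ left singular vectors of $Y$, and put $K=\max(1,\,8\sigma\lambda^{-1/2}+32\sigma^2\lambda^{-1})$. For all $n$, $p$ and $q$,
\begin{equation}\label{eq:svd}
E\|\sin\Theta(\hat U,U)\|^4\le K^4(p/n)^2+2q^2\exp\Bigl(-\frac{n\lambda^2}{8q^2B^4}\Bigr)\le C(p/n)^2,
\end{equation}
where $C=K^4+128q^4B^8\lambda^{-4}$. If $n\lambda^2\ge16q^2B^4\log n$, one may take $C=K^4+2$. Hence \eqref{eq:L} and $p=O(n^{1-r})$ imply $E\{R_n(\hat F)\}\lesssim qn^{-r}$.
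\end{thm}

\begin{remark}
Up to constants, $n\lambda^2\ge16q^2B^4\log n$ is the condition under which $n$ is large enough in the proof of Lemma 5.4 of \citet{KYKY}. Our constant is therefore free of $q$ in the range where their argument operates.
\end{remark}

For the risk itself, no condition on the rank is necessary.

\begin{prop}\label{prop:rank}
Let $\hat U$ and $K$ be as in Theorem \ref{thm:svd}, and assume \eqref{eq:L}. For all $n$, $p$ and $q$,
\[
E\{R_n(\hat F)\}\le 2C_0qn^{-r}+2C_L^2(K^2+4B^4\lambda^{-2})(\lambda+32\sigma^2)\,qp/n .
\]
\end{prop}

\begin{remark}\label{rem:rank}
The largest angle behaves differently. Section \ref{sec:rank} shows that $E\|\sin\Theta(\hat U,U)\|^4\le C(p/n)^2$ holds with $C$ free of $q$ whenever $n\lambda\ge16B^2q\log q$. It also shows that this can fail for $n$ near $(q\log q)/2$, so some dependence of $C$ on $q$ is unavoidable in general.
\end{remark}

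\section{Proofs of Main Theorems}\label{sec:proofs}

We begin with notation used in all the proofs. Put $P=UU^\T$ and $\hat P=\hat U\hat U^\T$, and note that $P\tilde F=\tilde F$. If $p=1$, then $\hat P=P$ and all the results follow at once from \eqref{eq:L}, so we assume $p\ge2$.

The matrix $U^\T(I_p-\hat P)U=I_q-(U^\T\hat U)(U^\T\hat U)^\T$ has eigenvalues $s_k^2$, where $s_k=\sin\theta_k$. Let $c_1,\dots,c_q$ be corresponding orthonormal eigenvectors, and set
\[
b_k=Uc_k,\qquad v_k=(I_p-\hat P)b_k,\qquad t_k=\|\tilde F^\T b_k\|,\qquad s_*=\max_ks_k .
\]
Thus the $b_k$ form an orthonormal basis of the span of $U$, and $t_k$ is the signal strength in the direction $b_k$. By the eigenvector equation, the $v_k$ are orthogonal and
\begin{equation}\label{eq:v}
\|v_k\|=s_k,\qquad Pv_k=s_k^2b_k .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The fitted values form the matrix $\hat PYL^\T$, and
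\[
\tilde F-\hat PYL^\T=U(U^\T\tilde F-U^\T YL^\T)+(P-\hat P)YL^\T .
\]
The first term has squared Frobenius norm $\sum_k\|\tilde F^\T u_k-LY^\T u_k\|^2$. So \eqref{eq:L} gives
\begin{equation}\label{eq:split}
E\{R_n(\hat F)\}\le2C_0qn^{-r}+2C_L^2n^{-1}E\|(P-\hat P)Y\|_F^2 .
\end{equation}
Now $(P-\hat P)\tilde F=\sum_kv_k(\tilde F^\T b_k)^\T$ has squared Frobenius norm $\sum_ks_k^2t_k^2$, while $\|P-\hat P\|_F^2=2q-2\,\mathrm{tr}(P\hat P)=2\sum_ks_k^2$. Therefore
\begin{equation}\label{eq:angles}
\|(P-\hat P)Y\|_F^2\le2\sum_{k=1}^qs_k^2\,(t_k^2+2\|Z\|^2).
\end{equation}
Since $\sum_kt_k^2=\|\tilde F\|_F^2\le nqB^2$, the right side is at most $2qs_*^2(nB^2+2\|Z\|^2)$. Lemma \ref{lem:gauss} gives $[Z]_4^2\le4\sigma^2(n+p)$, and \eqref{eq:risk} follows by the Cauchy--Schwarz inequality.

Under the moment hypothesis, $[s_*]_4^2\le\min(1,C^{1/2}p/n)$. Hence $(1+p/n)[s_*]_4^2\le(C^{1/2}+1)p/n$, and \eqref{eq:risk} is at most a constant times $q(n^{-r}+p/n)$.
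\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svd}]
Since $s_*\le1\le K$, the first inequality in \eqref{eq:svd} needs proof only for $p\le n$. Choose, as a function of the design, an $n\times q$ matrix $V$ with orthonormal columns whose span contains the rows of $\tilde F$. Put
\[
a=\|ZV\|,\qquad w=\|ZZ^\T-n\sigma^2I_p\|,\qquad \gamma=(n\lambda/2)^{1/2},\qquad
\rho=\frac{2a}{\gamma}+\frac{2w}{\gamma^2}.
\]
By Lemma \ref{lem:angle}, $s_k\le\rho$ whenever $t_k\ge\gamma$. Consequently
\begin{equation}\label{eq:two}
E(s_*^4)\le E(\rho^4)+\pr\bigl(\min_kt_k<\gamma\bigr).
\end{equation}

Given the design, $ZV$ is $\sigma$ times a standard Gaussian $p\times q$ matrix. As $q\le p\le n$, Lemma \ref{lem:gauss} yields $[a]_4\le2\sigma(2p)^{1/2}$ and $[w]_4\le8\sigma^2(np)^{1/2}$. Thus
\begin{equation}\label{eq:rho}
[\rho]_4\le K(p/n)^{1/2}.
\end{equation}

For the last term in \eqref{eq:two}, let $D$ be the $q\times q$ matrix with entries $D_{jl}=n^{-1}\sum_if_j(x_i)f_l(x_i)-\langle f_j,f_l\rangle_{L^2}$. Orthogonality of the $f_j$ gives
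\begin{equation}\label{eq:design}
t_k^2/n\ge\lambda-|c_k^\T Dc_k| .
\end{equation}
Since $|c_k^\T Dc_k|\le q\max_{j,l}|D_{jl}|$, the event $\min_kt_k<\gamma$ forces $|D_{jl}|>\lambda/(2q)$ for some $j$ and $l$. By the inequality of \citet{Hoe}, an average of $n$ independent variables in $[-B^2,B^2]$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp\{-n\epsilon^2/(2B^4)\}$. Summing over the $q^2$ entries proves the first inequality in \eqref{eq:svd}.

The general value of $C$ follows from $e^{-x}\le x^{-2}$ and $q\le p$. If $n\lambda^2\ge16q^2B^4\log n$, the exponential is at most $n^{-2}$, which gives the second value. The risk bound now follows from Theorem \ref{thm:risk}.
\end{proof}

\section{Relevant Lemmas for Main Theorems}\label{sec:lemmas}

The first lemma is deterministic and uses the notation of Section \ref{sec:proofs}. It says that a principal angle is small when the signal in the corresponding direction is strong.

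\begin{lem}\label{lem:angle}
Let $\hat U$ consist of the top $q$ left singular vectors of $Y=\tilde F+Z$. Let $V$ have orthonormal columns whose span contains the rows of $\tilde F$, and put $a=\|ZV\|$ and $w=\|ZZ^\T-n\sigma^2I_p\|$. Then
\[
s_kt_k^2\le2at_k+2w\qquad(k=1,\dots,q).
\]
\end{lem}

The second lemma supplies all that we need about the noise.

\begin{lem}\label{lem:gauss}
If $G$ is a standard Gaussian $p\times m$ matrix with $p\ge2$, then
\[
[G]_4\le2(m+p)^{1/2},\qquad [GG^\T-mI_p]_4\le4\{2p(m+p)\}^{1/2}.
\]
\end{lem}

\begin{remark}
Take $\sigma=1$ and $p\le n$, and let $\sigma_q>0$ be the $q$th singular value of $\tilde F$. Since $t_k\ge\sigma_q$, the two lemmas give $E(s_*^4\mid x_1,\dots,x_n)\lesssim\{p(\sigma_q^2+n)/\sigma_q^4\}^2$. This is the estimate that \citet{KYKY} extract from the proof of \citet{CZ}. The theorem of \citet{CZ} also covers sub-Gaussian noise, which lies outside the theorems considered here and is not covered by Lemma \ref{lem:gauss}.
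\end{remark}

\section{Details on Growing Rank}\label{sec:rank}

\subsection{The risk}

A single weak direction can make the largest angle large, but it affects only one term of \eqref{eq:angles}. It is therefore enough to count the weak directions.

\begin{proof}[Proof of Proposition \ref{prop:rank}]
If $p>n$, use \eqref{eq:risk} with $s_*\le1$. Its second term is at most $4C_L^2(B^2+16\sigma^2)qp/n$, which suffices because $K\ge1$ and $\lambda\le B^2$.

Let $p\le n$, and keep the notation of the proof of Theorem \ref{thm:svd}. If $t_k\ge\gamma$, Lemma \ref{lem:angle} gives $s_kt_k\le\gamma\rho$ and $s_k\le\rho$. For the other indices, $s_kt_k\le\gamma$ and $s_k\le1$. By \eqref{eq:design} and $\sum_k(c_k^\T Dc_k)^2\le\|D\|_F^2$, there are at most $\nu=4\|D\|_F^2/\lambda^2$ of these. Hence \eqref{eq:angles} gives
\[
\|(P-\hat P)Y\|_F^2\le2(q\rho^2+\nu)(\gamma^2+2\|Z\|^2).
\]
The variable $\nu$ is independent of $Z$, and $E(D_{jl}^2)\le B^4/n$ shows that $E(\nu)\le4B^4\lambda^{-2}qp/n$. Lemma \ref{lem:gauss} gives $[\gamma^2+2\|Z\|^2]_2\le n(\lambda+32\sigma^2)/2$. With \eqref{eq:rho} and the Cauchy--Schwarz inequality, we obtain
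\[
E\|(P-\hat P)Y\|_F^2\le(K^2+4B^4\lambda^{-2})(\lambda+32\sigma^2)\,qp .
\]
Substitution in \eqref{eq:split} completes the proof.
\end{proof}

\subsection{The largest angle}

We now justify Remark \ref{rem:rank}. For this purpose only, we quote the following case of the matrix Chernoff inequality \citep[Theorem 1.1]{Tro}. Let $X_1,\dots,X_n$ be independent positive semidefinite $q\times q$ matrices of norm at most $M$, and let $\mu$ be the smallest eigenvalue of $\sum_iE(X_i)$. Then the smallest eigenvalue of $\sum_iX_i$ is below $\mu/2$ with probability at most $q\exp\{-\mu/(8M)\}$.

Take $X_i=U^\T F(x_i)F(x_i)^\T U$, so that $M=qB^2$, $\mu=n\lambda$ and $t_k^2=c_k^\T(\sum_iX_i)c_k$. If $\xi=n\lambda/(16qB^2)\ge\log q$, the last term of \eqref{eq:two} is at most $qe^{-2\xi}\le e^{-\xi}\le\xi^{-2}$. Thus $E(s_*^4)\le(K^4+256B^4\lambda^{-2})(p/n)^2$. The next example shows that a sample size of order $q\log q$ is needed.

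\medskip
\noindent\textit{Example 1} (Walsh functions). Let $d=\sigma=1$, let $q\to\infty$ through powers of two, and put $p=3q$ and $n=\lfloor(q\log q)/2\rfloor$. Take the $f_k$ to be the first $q$ Walsh functions. They are orthonormal, take the values $\pm1$, and are constant on each of the $q$ dyadic intervals of length $1/q$. In particular, $B=\lambda=1$.

The number of uniform draws needed to visit all $q$ intervals has mean at least $q\log q$ and variance at most $2q^2$. By Chebyshev's inequality, some interval contains no design point with probability tending to one. Condition on such a design. Then $\tilde F$ has fewer than $q$ distinct columns, so the orthogonal complement $\mathcal S$ of its column space contains a unit vector $b$ in the span of $U$.

The projection $\hat P$ is almost surely unique, and the conditional law of $Y$ is invariant under orthogonal transformations of $\mathcal S$. So $e^\T\hat Pe$ has the same conditional mean for every unit vector $e\in\mathcal S$. This mean is at most $1/2$, since $\dim\mathcal S>2q$ and $\mathrm{tr}(\hat P)=q$. As $s_*^2\ge1-b^\T\hat Pb$, Jensen's inequality gives $\liminf E(s_*^4)\ge1/4$, although $p/n\to0$.

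\section{Proofs of Auxiliary Lemmas}\label{sec:lemproofs}

\begin{proof}[Proof of Lemma \ref{lem:angle}]
Drop the index $k$ and assume $s>0$, so that $q<p$. With $W=ZZ^\T-n\sigma^2I_p$, put
\[
S=YY^\T-n\sigma^2I_p=\tilde F\tilde F^\T+\tilde FZ^\T+Z\tilde F^\T+W .
\]
We evaluate $v^\T Sb$ in two ways.

The span of $q+1$ leading eigenvectors of $S$ contains a unit vector $e$ with $U^\T e=0$. Hence the $(q+1)$th largest eigenvalue of $S$ is at most $e^\T Se=e^\T We\le w$. Since $S$ commutes with $\hat P$ and $v=(I_p-\hat P)b$, it follows that
\[
v^\T Sb=v^\T Sv\le ws^2 .
\]

On the other hand, \eqref{eq:v} gives $\tilde F^\T v=\tilde F^\T Pv=s^2\tilde F^\T b$, and $\|Z\tilde F^\T b\|=\|ZVV^\T\tilde F^\T b\|\le at$. Expanding $S$, we find
\[
v^\T Sb=s^2t^2+(s^2b+v)^\T Z\tilde F^\T b+v^\T Wb\ge s^2t^2-(s^2+s)at-sw .
\]
Together, the two displays give $s^2t^2\le(s^2+s)(at+w)\le2s(at+w)$. Divide by $s$.
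\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
We prove both bounds for the larger norm $[\,\cdot\,]=[\,\cdot\,]_{2p}$. Let $\chi_l$ be the length of a standard Gaussian vector in $\mathbb R^l$, so that $E(\chi_l^{2p})=\prod_{j=0}^{p-1}(l+2j)$. Then
\begin{equation}\label{eq:chi}
[\chi_l]\le(l+p)^{1/2},\qquad[\chi_p]\le2[\chi_1].
\end{equation}
The first bound is the inequality of arithmetic and geometric means. The second holds because
\[
\prod_{j=0}^{p-1}\frac{p+2j}{1+2j}\le\prod_{j=0}^{p-1}\frac{p+j}{1+j}=\binom{2p-1}{p}\le2^{2p}.
\]

Let $A$ be a random matrix with $p$ columns and leading right singular vector $e$, and let $g\in\mathbb R^p$ be an independent standard Gaussian vector. Then $\|Ag\|\ge\|A\|\,|e^\T g|$, and $e^\T g$ is $\mathcal N(0,1)$ given $A$. Therefore
\begin{equation}\label{eq:test}
[A]\le[Ag]/[\chi_1].
\end{equation}
Moreover, if a standard Gaussian matrix $H$ with $l$ rows is independent of a vector $h$, then $Hh$ is $\mathcal N(0,\|h\|^2I_l)$ given $h$, and so
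\begin{equation}\label{eq:prod}
[Hh]=[\chi_l][h].
\end{equation}
Taking $A=G^\T$ gives the first claim: $[G]\le[\chi_m][\chi_p]/[\chi_1]\le2(m+p)^{1/2}$.

For the second, let $G'$ be an independent copy of $G$. The matrices $H_1=2^{-1/2}(G+G')$ and $H_2=2^{-1/2}(G-G')$ are independent and standard Gaussian, and
\[
GG^\T-mI_p=E(GG^\T-G'G'^{\T}\mid G)=E(H_1H_2^\T+H_2H_1^\T\mid G).
\]
Apply Jensen's inequality, then \eqref{eq:test} with $A=H_1H_2^\T$, then \eqref{eq:prod} twice, and finally \eqref{eq:chi}:
\[
[GG^\T-mI_p]\le2[H_1H_2^\T]\le\frac{2[\chi_p][\chi_m][\chi_p]}{[\chi_1]}\le4\{2p(m+p)\}^{1/2}.\qedhere
\]
\end{proof}

\end{document}
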